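\documentclass[preprint,3p,authoryear]{elsarticle}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathbb{D}[0,\infty)}
\newcommand{\DDD}{\mathbb{D}[0,1]}

\begin{document}
\begin{frontmatter}

\title{Stable functional limit theorems for linear processes without regular variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an arbitrary nondegenerate law of i.i.d.\ innovations we ask for which $\alpha\in(0,2]$ some linear process
is attracted to an $\alpha$-stable L\'evy process. For finite dimensional distributions this happens exactly when
$\alpha$ lies between two Matuszewska indices of the law. In the Skorohod topologies this interval is cut off at
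the moment index. Below the moment index, suitable nonnegative coefficients give $J_1$ convergence. At the moment
index they give $M_1$ convergence provided that the index exceeds one, and this proviso cannot be dropped. We
also describe all symmetric scaling limits that a given law of innovations can produce.
\end{abstract}
\begin{keyword}
linear process\sep stable L\'evy process\sep Skorohod topologies\sep Matuszewska indices

\MSC 60F17\sep 60G52\sep 60G18
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $\{\xi_j\colon j\in\mathbb{Z}\}$ be nondegenerate i.i.d.\ random variables and put
$K(u)=\E\min\{1,u^2\xi_1^2\}$. We study the linear process
\begin{equation}\label{e:lin}
Z_j=\sum_{k=-\infty}^\infty (a_k\xi_{j-k}-d_k),\quad\text{where}\quad \sum_{k=-\infty}^\infty K(a_k)<\infty
\end{equation}
and $d_k=\E(a_k\xi_1I(|a_k\xi_1|\le1))$. By the three series theorem this is the most general linear process with
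these innovations: whenever $\sum_ka_k\xi_{j-k}$ converges a.s., the condition in~\eqref{e:lin} holds and the sum
differs from $Z_j$ by a constant. We are interested in the convergence
\begin{equation}\label{e:conv}
X_n(t):=\frac1{b_n}\sum_{j=1}^{[nt]}(Z_j-c_n)\longrightarrow X(t),
\end{equation}
where $b_n\to\infty$, $c_n\in\mathbb{R}$, and $X$ is a nondegenerate $\alpha$-stable L\'evy process. It may be
understood in the sense of finite dimensional distributions (f.d.d.), or as weak convergence in $\D$ with one of
the topologies $J_1,J_2,M_1,M_2$ of \cite{skorohod56}. Of these, $J_1$ is the strongest and $M_2$ the weakest
\citep[see][]{whitt02}.

The known results start from innovations in the domain of attraction of an $\alpha$-stable law and look for
conditions on the coefficients. Convergence of distributions under short memory goes back to \cite{astrauskas83}
and \cite{davisresnick85}. For $\alpha<2$, \cite{avramtaqqu92} proved that $J_1$ convergence fails for finite
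moving averages with at least two nonzero coefficients. They obtained $M_1$ convergence for nonnegative
coefficients with $\sum_ka_k^r<\infty$ for some $r<\alpha$, $r\le1$, under an extra hypothesis.
\cite{tyran10} removed that hypothesis, allowed dependent innovations, and raised the question of what can be
gained from mixed signs and weaker topologies. Associated sequences are treated by \cite{louhichirio11}, and
mixed signs by \cite{basrakkrizmanic14} in the $M_2$ topology and by \cite{balan16} in the $S$ topology. For
nonsummable coefficients see \cite{kasaharamaejima88}, \cite{peligradsang13} and \cite{xu23}.

For sums of i.i.d.\ variables, the classical regular variation conditions are necessary as well as sufficient.
Here we look for their counterpart for linear processes. Which laws of $\xi_1$ admit coefficients
satisfying~\eqref{e:conv}, and in which topology? It turns out that regular variation is not needed. What matters
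are the Matuszewska indices of $K$ at zero \citep[see][Chapter~2]{bgt87},
\[
\alpha_-=\sup\Bigl\{\beta\colon \sup_{0<\lambda,u\le1}\frac{K(\lambda u)}{\lambda^\beta K(u)}<\infty\Bigr\},\qquad
\alpha_+=\inf\Bigl\{\beta\colon \inf_{0<\lambda,u\le1}\frac{K(\lambda u)}{\lambda^\beta K(u)}>0\Bigr\},
\]
and the moment index $\alpha_*=\sup\{r\in[0,2]\colon \E|\xi_1|^r<\infty\}$. We have
$\lambda^2K(u)\le K(\lambda u)\le K(u)$ for $0<\lambda\le1$, and $\alpha_*$ is the supremum of those $r$ for which
$K(u)=O(u^r)$ as $u\downarrow0$. Therefore
\[
0\le\alpha_-\le\alpha_*\le\alpha_+\le2 .
\]

We say that an index $\alpha\in(0,2]$ is \emph{attained}, in a given mode of convergence, if~\eqref{e:conv} holds
in that mode for some coefficients as in~\eqref{e:lin}, some $b_n\to\infty$ and $c_n$, and some nondegenerate
$\alpha$-stable L\'evy process $X$. The skewness of $X$ is not prescribed.

\begin{theorem}\label{th:main}
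Let $\{\xi_j\colon j\in\mathbb{Z}\}$ be i.i.d.\ with any nondegenerate law, and let $\alpha\in(0,2]$.
\begin{enumerate}
\item[(i)] The index $\alpha$ is attained in the f.d.d.\ sense if and only if $\alpha_-\le\alpha\le\alpha_+$.
\item[(ii)] If $\alpha$ is attained in one of the Skorohod topologies, or in the f.d.d.\ sense with nonnegative
coefficients, then $\alpha_-\le\alpha\le\alpha_*$.
\item[(iii)] If $\alpha_-\le\alpha<2$ and $\E|\xi_1|^\alpha<\infty$, in particular if
$\alpha_-\le\alpha<\alpha_*$, then $\alpha$ is attained in the $J_1$ topology with nonnegative coefficients,
infinitely many of which are nonzero.
\item[(iv)] If $\alpha=\alpha_*>1$, then $\alpha$ is attained in the $M_1$ topology with nonnegative
coefficients.
\end{enumerate}
In (i), (iii) and (iv) one can take $a_k=0$ for $k<0$.
\end{theorem}

The proof is in Section~\ref{s:proof}. The theorem is an existence result: the coefficients are constructed from
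the law of $\xi_1$, they are sparse, and in general they are not summable. For $\alpha>1$ it gives a necessary and
sufficient condition for a functional limit theorem. It also shows that neither mixed signs nor the passage from
$M_1$ to $M_2$ enlarges the class of admissible laws.

\begin{corollary}\label{c:iff}
Let $\alpha\in(1,2]$. For any nondegenerate i.i.d.\ innovations the following are equivalent:
\begin{enumerate}
\item[(a)] $\alpha$ is attained in one of the Skorohod topologies;
\item[(b)] $\alpha$ is attained in the $M_1$ topology with nonnegative coefficients;
\item[(c)] $\alpha_-\le\alpha$ and $\E|\xi_1|^r<\infty$ for all $r\in(0,\alpha)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Condition (c) says that $\alpha_-\le\alpha\le\alpha_*$. It follows from (a) by part (ii) of
Theorem~\ref{th:main}, and it implies (b) by parts (iii) and (iv). Clearly (b) implies (a).
\end{proof}

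Condition (c) always holds for $\alpha=\alpha_*$, which gives the next statement.

\begin{corollary}\label{c:all}
Every nondegenerate i.i.d.\ sequence with a finite moment of some order greater than one drives a linear process
with nonnegative coefficients whose normalized partial sums converge in the $M_1$ topology to a stable L\'evy
process. A Brownian functional limit is possible if and only if $\E|\xi_1|^r<\infty$ for all $r\in(0,2)$.
\end{corollary}

\begin{remark}\label{r:ex}
Let $\gamma\in(0,2)$. The St.~Petersburg law $\Pr(\xi_1=2^{i/\gamma})=2^{-i}$, $i\ge1$, belongs to no domain of
attraction. Here $K(u)/u^\gamma$ is bounded away from $0$ and $\infty$ on $(0,1]$, so all three indices equal
$\gamma$. If $\gamma>1$, some linear process with these innovations satisfies the $M_1$ limit theorem. If
$\gamma\le1$, none does, as we show in Section~\ref{s:final}. Thus (iv) is false without the condition
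$\alpha_*>1$.

If instead $\Pr(\xi_1=2^{i^2})$ is proportional to $2^{-\gamma i^2}$, $i\ge1$, then $\alpha_-=0$,
$\alpha_*=\gamma$ and $\alpha_+=2$. This single law attains every $\alpha<\gamma$ in the $J_1$ topology. It
attains every $\alpha\in(\gamma,2]$ in the f.d.d.\ sense, but in no Skorohod topology.
\end{remark}

\begin{remark}
The obstruction to $J_1$ convergence found by \cite{avramtaqqu92} is that one large innovation causes several
nearby jumps. In (iii) it is absent, because every finite set of coefficients is asymptotically negligible and the
gaps between the nonzero coefficients tend to infinity. This applies even to laws in the domain of attraction of an
$\alpha$-stable law, when $\alpha<2$ and $\E|\xi_1|^\alpha<\infty$.
\end{remark}

The closest earlier results concern a single weighted sum. \cite{jacobsen09} showed that $\sum_ka_k\xi_k$ can have
a regularly varying tail when $\xi_1$ does not, and \cite{keveicsorgo09} studied weighted sums of variables of
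St.~Petersburg type. The interval in (i) is the one in the theorem of Lindenstrauss and Tzafriri on copies of
$\ell_p$ in Orlicz sequence spaces \citep[Theorem~4.a.9]{lt77}, and Lemma~\ref{l:weights} below adapts the
averaging behind that theorem. Our task is to obtain convergence at all time scales from one fixed sequence of
coefficients, and to control the paths. The construction for (i) imitates a mixed moving average
\citep[see][]{surgailis12} by an ordinary one. Its slowly changing normalization resembles the stacking
construction of \cite{aaronsonweiss18}. It applies to other limits as well, and in Section~\ref{s:final} it yields
all symmetric scaling limits for a prescribed law of innovations.

\section{Proof of Theorem~\ref{th:main}}\label{s:proof}

The letter $C$ denotes constants which may change from line to line. A tilde marks the difference of a random object
and an independent copy of it, so that $\widetilde Z_j=\sum_ka_k\widetilde\xi_{j-k}$. Put
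\[
\psi(u)=1-|\E e^{iu\xi_1}|^2=\E(1-\cos u\widetilde\xi_1).
\]
The function $\E\min\{1,u^2\widetilde\xi_1^{\,2}\}$ is at most $4K(u)$. By the symmetrization inequality it is at
least $K(u)/C$ for $|u|\le1$. Since $1-\cos y\le2\min\{1,y^2\}$ and $1-y^{-1}\sin y\ge\min\{1,y^2\}/7$, we get
\begin{equation}\label{e:psi}
\psi(u)\le8K(u)\quad\text{and}\quad K(u)\le C\int_0^1\psi(\theta u)\,d\theta\quad\text{for}\quad|u|\le1 .
\end{equation}
Truncation and Chebyshev's inequality give
\begin{equation}\label{e:tail}
\Pr\Bigl(\Bigl|\sum_kw_k\widetilde\xi_k\Bigr|>x\Bigr)\le4\sum_kK(w_k/x),\quad x>0 .
\end{equation}

We call weights $w_{n,k}\in\mathbb{R}^d$ a \emph{null array} if $\sup_k|w_{n,k}|\to0$. For a null array, the sums
$\sum_kw_{n,k}\widetilde\xi_k$ converge in distribution if and only if
\begin{equation}\label{e:W}
\sum_k\psi(\langle\theta,w_{n,k}\rangle)\to\Psi(\theta)\quad\text{locally uniformly in }\theta\in\mathbb{R}^d
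\end{equation}
for some continuous $\Psi$. The limit law is then infinitely divisible with characteristic function $e^{-\Psi}$.
Let $\W$ be the class of all such limit laws, in all dimensions. The rows of the array can always be taken finite.

The class $\W$ is closed under linear maps, convolutions and weak limits. Together with $e^{-\Psi}$ it contains
$e^{-\gamma\Psi}$ for $0<\gamma<1$. To see this, keep each $w_{n,k}$ independently with probability $\gamma$. The
sum in~\eqref{e:W} then has mean tending to $\gamma\Psi(\theta)$ and variance at most
$\sum_k\psi(\langle\theta,w_{n,k}\rangle)^2\to0$, locally uniformly. Hence some nonrandom choice of subrows gives
convergence to $\gamma\Psi$ locally in $L^2$, and a.e.\ along a subsequence. Finally, a.e.\ convergence of
characteristic functions to a characteristic function implies weak convergence.

We begin with the necessary conditions.

\begin{lemma}\label{l:nec}
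Suppose that $X_n\to X$ in the f.d.d.\ sense, for some process $X$.
\begin{enumerate}
\item[(a)] The finite dimensional distributions of $\widetilde X$ belong to $\W$.
\item[(b)] If $X(1)$ is nondegenerate and $\alpha$-stable, then $\alpha_-\le\alpha\le\alpha_+$.
\item[(c)] Let $X$ be a nondegenerate $\alpha$-stable L\'evy process. If $\sup_{t\le1}|X_n(t)|$ is tight, or if
all $a_k\ge0$, then $\alpha\le\alpha_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\widetilde X_n(t)=\sum_kw_{n,k}(t)\widetilde\xi_k$ with $w_{n,k}(t)=b_n^{-1}\sum_{j=1}^{[nt]}a_{j-k}$.
For (a) it is enough to show that this is a null array for each $t$. Suppose that
$\sup_k|w_{n,k}(t)|>\varepsilon$ along a subsequence. Consecutive weights differ by at most $2\sup_k|a_k|/b_n$,
and $w_{n,k}(t)\to0$ as $k\to\infty$. So the number of $k$ with $\varepsilon/2\le|w_{n,k}(t)|\le\varepsilon$ tends
to infinity. Since $\psi>0$ in a punctured neighbourhood of zero, $\E\exp(i\theta\widetilde X_n(t))\to0$ along the
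subsequence for all small $\theta\ne0$. This contradicts convergence in distribution.

For (b), put $F_n(\lambda)=\sum_kK(\lambda w_{n,k}(1))$. By \eqref{e:psi} and~\eqref{e:W},
\[
C^{-1}\lambda^\alpha\le\liminf_{n\to\infty}F_n(\lambda)\le\limsup_{n\to\infty}F_n(\lambda)\le C\lambda^\alpha,
\quad 0<\lambda\le1 .
\]
If $\beta<\alpha_-$, then $F_n(\lambda)\le C\lambda^\beta F_n(1)$ for large $n$. Letting $n\to\infty$ and then
$\lambda\to0$ gives $\alpha\ge\beta$. If $\beta>\alpha_+$, then $F_n(\lambda)\ge C^{-1}\lambda^\beta F_n(1)$,
which gives $\alpha\le\beta$.

For (c), fix $m$ with $a_m\ne0$. We claim that, for some $C$,
\begin{equation}\label{e:bn}
\limsup_{n\to\infty}n\Pr(|\xi_1|>Cb_n)<\infty .
\end{equation}
If all $a_k\ge0$, then $n$ of the weights $w_{n,k}(1)$ are at least $a_m/b_n$. Hence $nK(a_m/b_n)\le F_n(1)$,
and~\eqref{e:bn} follows. In the other case $\max_{j\le n}|\widetilde Z_j|/b_n$ is tight. The vector
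$(\widetilde Z_j)_{1\le j\le n}$ is the sum of the independent symmetric vectors
$\widetilde\xi_k(a_{j-k})_{1\le j\le n}$. L\'evy's inequality for the largest summand
\citep[Proposition~2.3]{ledouxtalagrand91}, in the maximum norm, gives
\[
\Pr\bigl(\max_{1\le j\le n}|a_m\widetilde\xi_{j-m}|>x\bigr)\le2\Pr\bigl(\max_{1\le j\le n}|\widetilde Z_j|>x\bigr).
\]
The right-hand side is at most $1/2$ for $x=Cb_n$, and \eqref{e:bn} follows by independence and the symmetrization
inequality. Finally, $b_n\widetilde X_n(2)=b_{2n}\widetilde X_{2n}(1)$ implies $b_{2n}/b_n\to2^{1/\alpha}$. Taking
$n=2^l$ in~\eqref{e:bn} we obtain $\Pr(|\xi_1|>x)\le x^{-\alpha+o(1)}$, so $\alpha\le\alpha_*$.
\end{proof}

The next lemma supplies the building blocks for all three constructions. For $u>0$ let
$K_\pm(u)=\Pr(\pm u\xi_1>1)$.

\begin{lemma}\label{l:weights}
Let $\alpha>0$ and $\alpha_-\le\alpha\le\alpha_+$. There are a null array of positive numbers $w_{n,k}$ with
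finite rows and constants $p_\pm\ge0$ such that, locally uniformly in $\lambda>0$,
\begin{equation}\label{e:sums}
F_n(\lambda):=\sum_kK(\lambda w_{n,k})\to\lambda^\alpha\quad\text{and}\quad
\sum_kK_\pm(\lambda w_{n,k})\to p_\pm\lambda^\alpha .
\end{equation}
The sums $\sum_kw_{n,k}\xi_k$, suitably centered, converge to a nondegenerate $\alpha$-stable law. Moreover, the
array can be chosen so that, for all $n$ and all $0<\lambda\le1$,
\begin{align}
F_n(\lambda)&\le2\lambda^\alpha&&\text{if }\alpha<2\text{ and }\E|\xi_1|^\alpha<\infty,\label{e:u1}\\
F_n(\lambda)&\le2\lambda^{\alpha-1/n}&&\text{if }\alpha=\alpha_*.\label{e:u2}
\end{align}
\end{lemma}
\begin{proof}
Let $h(s)=e^{\alpha s}K(e^{-s})$, $s\in\mathbb{R}$. Then $|\log h(s)-\log h(s')|\le2|s-s'|$. We first find
$y_n<z_n$ with $y_n\to\infty$ and
\begin{equation}\label{e:fol}
h(y_n)+h(z_n)=o(I_n),\quad\text{where}\quad I_n=\int_{y_n}^{z_n}h(s)\,ds .
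\end{equation}

Suppose first that $h$ is integrable. By Fubini's theorem this is so when $\alpha<2$ and
$\E|\xi_1|^\alpha<\infty$. Put $R(s)=\int_s^\infty h$, and note that $h\le2R$. If $h\ge\delta R$ on $[0,\infty)$
for some $\delta>0$, then $R(s+t)\le e^{-\delta t}R(s)$ and so $h(s+t)\le Ce^{-\delta t}h(s)$ for $s,t\ge0$. This
means that $\alpha_-\ge\alpha+\delta$, which is false. Hence $h(y_n)/R(y_n)\to0$ for some $y_n\to\infty$. Take
$z_n$ so large that $h(z_n)\le h(y_n)$ and $2I_n\ge R(y_n)$. Then \eqref{e:fol} holds and
\begin{equation}\label{e:s1}
\int_{y_n+t}^{z_n+t}h(s)\,ds\le2I_n\quad\text{for all}\quad t\ge0 .
\end{equation}

Suppose next that $h$ is not integrable, and put $R(s)=\int_{-\infty}^sh$. This function is finite and unbounded,
and again $h\le2R$. If $h\ge\delta R$ on $[0,\infty)$, then $h(s+t)\ge C^{-1}e^{\delta t}h(s)$ for $s,t\ge0$, so
that $\alpha_+\le\alpha-\delta$, which is false. Hence $h(z_n)/R(z_n)\to0$ for some $z_n\to\infty$. Let
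$y_n\to\infty$ so slowly that $R(y_n)=o(R(z_n))$. Then $I_n\sim R(z_n)$ and \eqref{e:fol} holds.

If in this second case $\alpha=\alpha_*$, we choose $z_n$ more carefully. Now $\log R(s)=o(s)$, so we can let
$z_n$ maximize $e^{-s/n}R(s)$ on $[0,\infty)$. Since $R(z_n)\ge R(n)/e$, we have $z_n\to\infty$. For large $n$ we
get $h(z_n)=R(z_n)/n$ and
\begin{equation}\label{e:s2}
\int_{y_n+t}^{z_n+t}h(s)\,ds\le R(z_n+t)\le e^{t/n}R(z_n)\le2e^{t/n}I_n\quad\text{for all}\quad t\ge0 .
\end{equation}

Let $\mu_n$ be the image of the measure $I_n^{-1}e^{\alpha s}ds$ on $[y_n,z_n]$ under $s\mapsto e^{-s}$. For
integers $1\le k\le\mu_n(\mathbb{R})$ let $w_{n,k}$ be the point of its support with
$\mu_n([w_{n,k},\infty))=k$. Let $f$ be one of the functions $K,K_+,K_-$. It is nondecreasing on $(0,\infty)$, so
\[
0\le\int f(\lambda w)\,\mu_n(dw)-\sum_kf(\lambda w_{n,k})\le f(\lambda e^{-y_n})\to0 .
\]
Also, with $\lambda=e^{-t}$,
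\[
\int f(\lambda w)\,\mu_n(dw)=\frac{\lambda^\alpha}{I_n}\int_{y_n+t}^{z_n+t}e^{\alpha s}f(e^{-s})\,ds .
\]
Since $f\le K$, condition~\eqref{e:fol} shows that the last integral differs from its value at $t=0$ by $o(I_n)$,
locally uniformly in $t$. That value lies in $[0,I_n]$ and equals $I_n$ for $f=K$. Passing to a subsequence we
obtain~\eqref{e:sums}. The bounds \eqref{e:u1} and~\eqref{e:u2} follow from \eqref{e:s1} and~\eqref{e:s2}.

It remains to apply the classical criterion for convergence of sums of independent infinitesimal variables
\citep[Chapter~15]{kallenberg02}. The sums of the tails converge to $p_\pm x^{-\alpha}$ by~\eqref{e:sums}, and
\[
\sum_k\E\bigl(w_{n,k}^2\xi_1^2I(|w_{n,k}\xi_1|\le\delta)\bigr)\le\delta^2F_n(1/\delta)\to\delta^{2-\alpha}.
\]
For $\alpha<2$ the centered sums therefore converge to a law with no Gaussian part and with L\'evy measure having
these tails, that is, to an $\alpha$-stable law. For $\alpha=2$ the inequality $3K_\pm(u)\le4K(u)-K(2u)$ gives
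$p_\pm=0$. The sums of truncated variances are bounded, so along a further subsequence the limit is normal. In
either case a degenerate limit would mean $\Psi=0$ in~\eqref{e:W}. Then $F_n(1)\to0$ by~\eqref{e:psi}, contrary
to~\eqref{e:sums}.
\end{proof}

For the $J_1$ topology we put $Z_1$ itself in a domain of attraction and make the $Z_j$ nearly independent.

\begin{lemma}\label{l:J1}
If $0<\alpha<2$, $\alpha\ge\alpha_-$ and $\E|\xi_1|^\alpha<\infty$, then the conclusion of
Theorem~\ref{th:main}(iii) holds.
\end{lemma}
\begin{proof}
We have $\alpha\le\alpha_*\le\alpha_+$, so Lemma~\ref{l:weights} applies with the bound~\eqref{e:u1}. Also
$K(u)=o(u^\alpha)$ as $u\downarrow0$, by dominated convergence. Let $v_j=(j(j+1))^{-1/\alpha}$ and $u_1=1$. We
select rows of the array inductively and renumber them by $j=1,2,\ldots$. Given $u_j$, take as row $j$ one whose
weights are at most $1$ and for which the three sums in~\eqref{e:sums} are within $\lambda^\alpha/j$ of their
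limits whenever $v_ju_j\le\lambda\le1$. Then choose $0<u_{j+1}\le u_j/2$ so that
\[
K(u)+\sum_{i\le j}F_i(u)\le u^\alpha/j^2\quad\text{for}\quad0<u\le u_{j+1}.
\]

Let $e_1,e_2,\ldots$ be a list of all the numbers $v_jw_{j,k}$, and put
\[
F(u)=\sum_kK(ue_k)=\sum_iF_i(v_iu),\qquad F_\pm(u)=\sum_kK_\pm(ue_k).
\]
By \eqref{e:u1}, $F(1)\le2$. Let $u_{j+1}<u\le u_j$ with $j\ge2$. The rows $i>j$ contribute
$(1+O(1/j))u^\alpha/(j+1)$ to $F(u)$. Row $j$ contributes at most $2u^\alpha/j^2$, by~\eqref{e:u1}. The rows $i<j$
contribute at most $u^\alpha/(j-1)^2$. The sums $F_\pm$ are treated in the same way. Thus, as $u\downarrow0$,
\[
F(u)\sim u^\alpha/j,\qquad F_\pm(u)=(p_\pm+o(1))F(u),\qquad K(u)=o(F(u)).
\]
Halving $u$ increases $j$ by at most one, so $F$ is regularly varying at zero with index $\alpha$.

Choose $b_n$ with $nF(1/b_n)\to1$. The null array in which every $e_k/b_n$ is repeated $n$ times
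satisfies~\eqref{e:sums}. The last paragraph of the proof of Lemma~\ref{l:weights} applies to it, after a
negligible remainder of each row is discarded. Hence the law of the centered series $\sum_ke_k\xi_k$ is in the
domain of attraction of an $\alpha$-stable law, with norming constants $b_n$. Let $Z_j^*$ be i.i.d.\ with this law.
By the theorem of \cite{skorohod57} there are $c_n$ such that $b_n^{-1}\sum_{j=1}^{[nt]}(Z_j^*-c_n)$ converges in
the $J_1$ topology to an $\alpha$-stable L\'evy process.

Put $\varepsilon_n=nK(1/b_n)$, so that $\varepsilon_n\to0$. Choose integers $0\le s_1<s_2<\cdots$ whose gaps
increase so fast that
\[
k(n):=\#\{k\colon s_{k+1}-s_k<n\}\quad\text{satisfies}\quad k(n)^3\varepsilon_n\to0 .
\]
Let $a_{s_k}=e_k$, and let all other coefficients be zero. For $k>k(n)$ the sets $\{1-s_k,\ldots,n-s_k\}$ are
disjoint. For each $k\le k(n)$, replace the variables $(\xi_{j-s_k})_{1\le j\le n}$ that multiply $e_k$ by new
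independent copies. This turns $Z_1,\ldots,Z_n$ into i.i.d.\ variables $Z_1^*,\ldots,Z_n^*$ as above. Since
$e_k\le1$, the quantity $b_n^{-1}\max_{m\le n}|\sum_{j=1}^m(Z_j-Z_j^*)|$ is at most a sum of $2k(n)$ variables,
each distributed as
\[
M_n=\frac1{b_n}\max_{m\le n}\Bigl|\sum_{j=1}^m\bigl(\xi_j-\E(\xi_1I(|\xi_1|\le b_n))\bigr)\Bigr| .
\]
Truncation at $b_n$ and Kolmogorov's inequality give $\Pr(M_n>\delta)\le\varepsilon_n/\delta^2$ for
$0<\delta\le1$. So that sum exceeds $\delta$ with probability at most $8k(n)^3\varepsilon_n/\delta^2\to0$. For an
integer $T$ we may apply this with $nT$ in place of $n$, because $b_{nT}/b_n\to T^{1/\alpha}$. This proves $J_1$
convergence in $\D$.
\end{proof}

At $\alpha=\alpha_*$ the rows can only be controlled up to a factor $n^{o(1)}$. We absorb this factor in a growing
slowly varying normalization. To make the linear process exist, we spread each weight over a long run of lags.
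This step needs $\alpha>1$, and it is the reason for the $M_1$ topology.

\begin{lemma}\label{l:M1}
If $\alpha=\alpha_*>1$, then the conclusion of Theorem~\ref{th:main}(iv) holds.
\end{lemma}
\begin{proof}
A shift of $\xi_1$ does not affect the indices or the condition in~\eqref{e:lin}, and it changes $Z_j$ by a
constant. So we assume that $\E\xi_1=0$ and work with the uncentered series. Throughout, $r\in(1,\alpha)$.

Take the array of Lemma~\ref{l:weights} with the bound~\eqref{e:u2}, and let $\zeta_n=\sum_kw_{n,k}\xi_k$. We have
$\E|\zeta_n|^r\le\E|\widetilde\zeta_n|^r<\infty$. By \eqref{e:tail} and~\eqref{e:u2}, the sequence $\zeta_n$ is
bounded in $L^r$ for every $r$. Along a subsequence it thus converges in distribution to a nondegenerate
$\alpha$-stable variable $\zeta$ with mean zero. Realize this convergence a.s. It then holds in every $L^r$, and
by passing to a further subsequence we get
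\begin{equation}\label{e:coup}
\sum_{j\ge1}2^j\|\zeta_j-\zeta\|_r<\infty\quad\text{for all}\quad r\in(1,\alpha).
\end{equation}

\emph{The coefficients.} Put $D_j=\sum_{i\le j}2^i(1+\sum_kw_{i,k})$ and $D_0=0$. To each pair $(j,k)$ assign a run
$\{s_{j,k},\ldots,s_{j,k}+2^j-1\}$ of positive lags, at distance greater than $e^{D_j}$ from every other run. On
this run let the coefficients equal $\kappa_j2^{-j}w_{j,k}$, and let them vanish outside the runs. The numbers
$\kappa_j$ will be chosen later, subject to
\begin{equation}\label{e:kappa}
1\le\kappa_j\le2^j,\qquad\kappa_j\le\kappa_{j+1},\qquad\kappa_{j+1}/\kappa_j\to1 .
\end{equation}
With $\zeta_{j,m}=\sum_kw_{j,k}\xi_{m-s_{j,k}}$ we have
\[
Z_m=\sum_{j\ge1}\kappa_j2^{-j}\sum_{u=0}^{2^j-1}\zeta_{j,m-u}.
\]
For i.i.d.\ variables $\eta_i$ with mean zero, Doob's inequality and that of \cite{vonbahresseen65} give
\begin{equation}\label{e:vbe}
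\bigl\|\max_{m\le n}|\eta_1+\cdots+\eta_m|\bigr\|_r\le C_rn^{1/r}\|\eta_1\|_r .
\end{equation}
So the $j$th term of $Z_m$ has $L^r$ norm at most $C\kappa_j2^{-j(1-1/r)}$. Thus $\sum_ka_k\xi_{m-k}$ is a
martingale series bounded in $L^r$, and it converges a.s.

\emph{Coupling with stable processes.} Let $L_1,L_2,\ldots$ be independent two-sided L\'evy processes with
$L_j(1)$ distributed as $\zeta$, and put
\[
V_j(m)=\kappa_j2^{-j}\sum_{u=0}^{2^j-1}\bigl(L_j(m-u)-L_j(-u)\bigr).
\]
Fix $n\ge2$ and let $J$ be the largest $j\ge0$ with $D_j\le\log n$. By the spacing of the runs, the variables
$\zeta_{j,m}$ with $j>J$ and $2-2^j\le m\le n$ are independent. We can therefore construct the $L_j$ so that the
pairs $(\zeta_{j,m},L_j(m)-L_j(m-1))$ with these indices are independent copies of $(\zeta_j,\zeta)$. For $j>J$
apply \eqref{e:vbe} to the differences within the pairs, for each $u$, and use~\eqref{e:coup}. For $j\le J$ apply
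\eqref{e:vbe} to the innovations and to the increments of $L_j$ separately; the total weight of these terms is at
most $D_J\le\log n$. We obtain
\[
\E\max_{m\le n}\Bigl|\sum_{i=1}^mZ_i-\sum_{j\ge1}V_j(m)\Bigr|\le C_rn^{1/r}\log n ,
\]
where $C_r$ does not depend on the choice of the $\kappa_j$. Taking the infimum over $r$, we can replace the
right-hand side by $n^{1/\alpha}f(n)$. Here $f\ge1$, $\log f(n)=o(\log n)$, and $f$ does not depend on the
$\kappa_j$.

Let $g$ be the least concave majorant of $l\mapsto\max\{\log_2f(n)\colon2\le n\le2^{l+1}\}$. It is nondecreasing
and $o(l)$, so its increments tend to zero. Hence $\kappa_j=2^{\min\{j,g(j)\}}$ satisfies~\eqref{e:kappa}. Put
\[
l=[\log_2n],\qquad b_n=\Bigl(n\sum_{j\le l}\kappa_j^\alpha\Bigr)^{1/\alpha},\qquad
\delta_n=\frac{\kappa_ln^{1/\alpha}}{b_n}.
\]
Then $\delta_n\to0$ by~\eqref{e:kappa}, and $f(n)\le\kappa_l$ for large $n$. So the coupling error is $o(b_n)$.

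\emph{The long runs are negligible.} Choose integers $q=q_n\to\infty$ with $q\delta_n\to0$ and $q<l$. For $j\le l$
we have $\E\max_{m\le n}|V_j(m)|\le C\kappa_jn^{1/\alpha}$. For $j>l$ we write
\[
V_j(m)=\kappa_j2^{-j}\sum_{i=1}^m\bigl(L_j(i)-L_j(i-2^j)\bigr),
\]
which gives the bound $C\kappa_jn2^{-j(1-1/\alpha)}$. By~\eqref{e:kappa},
\[
\frac1{b_n}\sum_{j>l-q}\E\max_{m\le n}|V_j(m)|\le C(q+1)\delta_n\to0 .
\]

\emph{The short runs.} For $j\le l-q$ let $Y_j(t)=\kappa_jL_j(nt)/b_n$. For a vector $v=(v_j)$ with entries in
$[0,2^{-q}]$ let
\[
Y^v(t)=\sum_{j\le l-q}\bigl(Y_j(t-v_j)-Y_j(-v_j)\bigr).
\]
Each $Y^v$ has the law of $\beta_nL_1$, where $1-q\delta_n^\alpha\le\beta_n^\alpha\le1$. The remaining process
$\overline Y(t)=b_n^{-1}\sum_{j\le l-q}V_j([nt])$ is an average of the processes $Y^v([nt]/n)$ over finitely many
$v$. We show that the $M_1$ distance between $\overline Y$ and $Y^0$ in $\DDD$ tends to zero in probability. Recall
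that this distance is at most the uniform one.

Let $\alpha=2$. Then $Y^v$ and $Y^0$ are Brownian motions, and $Y^v(t)-Y^0(t)$ has variance at most $C2^{-q}$.
Comparing them on a fixed fine grid and using their moduli of continuity, we get
$\E\sup_{t\le1}|Y^v([nt]/n)-Y^0(t)|\to0$ uniformly in $v$. The same then holds for the average.

Let $\alpha<2$ and fix $\varepsilon>0$. Split each $Y_j$ into the compensated sum of its jumps of modulus at most
$\varepsilon$, the sum of its larger jumps, and a linear drift. For every $v$, the part of $Y^v$ made of small
jumps is a martingale, and its supremum on $[0,1]$ has mean at most $C\varepsilon^{1-\alpha/2}$. The same bound
holds for the average. The total drift is bounded uniformly in $n$, and it is the same in $\overline Y$ and $Y^0$
up to $O(1/n)$.

The large jumps of all the $Y_j$ together occur at the times of a Poisson process with rate at most
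$C\varepsilon^{-\alpha}$. Put $\rho_n=2^{-q}+1/n$. With probability tending to one, those times which lie in
$[-1,2]$ are more than $2\rho_n$ away from each other and from $0$ and $1$. On this event each large jump of $Y^0$
in $[0,1]$ appears in $\overline Y$ as a monotone staircase of the same total height, completed within time
$\rho_n$, and no other large jump affects $\overline Y$ on $[0,1]$. So the parts of the two processes made of large
jumps and drift are at $M_1$ distance $O(\rho_n)$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the
claim.

It follows that $b_n^{-1}\sum_{i=1}^{[nt]}Z_i$ converges to $L_1$ in $\DDD$ with the $M_1$ topology. Since
$b_{nT}/b_n\to T^{1/\alpha}$ for every integer $T$, the convergence holds in $\D$.
\end{proof}

For $\alpha>\alpha_*$ there is no uniform control of the rows, and each of them has to be cancelled by
coefficients of the opposite sign. We carry this out for a general self-similar limit.

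\begin{lemma}\label{l:fdd}
Let $X$ be self-similar with index $H>0$ and have stationary increments, and let its finite dimensional
distributions belong to $\W$. Then $X_n\to X$ in the f.d.d.\ sense for some linear process~\eqref{e:lin} with
$a_k=0$ for $k<0$, and some $b_n\to\infty$ and $c_n$.
\end{lemma}
\begin{proof}
For a finite linear combination $V$ of values of $X$ write $\E e^{iV}=e^{-\Psi(V)}$. By the L\'evy--Khintchine
formula, $\Psi^{1/2}$ is subadditive. Let $\omega(x)=\sup_{|\theta|\le x}\Psi(\theta X(1))$. Then $\omega(0+)=0$
and
\begin{equation}\label{e:om}
\Psi\bigl(\theta(X(t)-X(s))\bigr)\le\omega(|\theta||t-s|^H).
\end{equation}
Choose positive integers $q_j$ with $\omega(jq_j^{-H})\le j^{-2}$.

\emph{The coefficients.} We define binary words $W_j$. The word $W_0$ is the single letter $1$. If $W_{j-1}$ has
length $N_{j-1}$, then $W_j$ consists of $jq_j$ copies of $W_{j-1}$ followed by $q_jN_{j-1}$ zeros. Thus
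$N_j=(j+1)q_jN_{j-1}$, and $W_j$ contains $M_j=N_j/(j+1)$ ones. Let $\sigma_j(u)$ be the number of ones among the
first $u$ letters of $W_jW_j$, with $\sigma_j(u)=0$ for $u\le0$ and $\sigma_j(u)=2M_j$ for $u\ge2N_j$. Put
\[
U_j(u)=\begin{cases}X(\sigma_j(u)),&\sigma_j(u)\le M_j,\\ X(M_j)-X(\sigma_j(u)-M_j),&\sigma_j(u)\ge M_j,\end{cases}
\qquad\gamma_j=\frac1{2jN_j},\quad j\ge1 .
\]
Then $U_j$ vanishes outside $(0,2N_j)$. By the properties of $\W$, there is a finite list $\mathcal G_j$ of
functions $g\colon\mathbb{Z}\to[-1,1]$ vanishing outside $(0,2N_j)$ such that
\begin{equation}\label{e:app}
\Bigl|\sum_{g\in\mathcal G_j}\psi\Bigl(\sum_u\theta_ug(u)\Bigr)-\gamma_j\Psi\Bigl(\sum_u\theta_uU_j(u)\Bigr)\Bigr|
\le\frac{2^{-j}}{N_j}\quad\text{whenever}\quad\sum_u|\theta_u|\le1 .
\end{equation}
For each $j$ and each $g\in\mathcal G_j$ reserve two intervals of length $2N_j$ in the positive half-line, each at
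distance greater than $N_{j+1}$ from all other reserved intervals. Let $G$ be a translate of $g$ on the first
interval and a translate of $-g$ on the second. Let $G=0$ elsewhere, and put $a_k=G(k)-G(k-1)$.

By \eqref{e:om} and~\eqref{e:app}, for $|x|\le1/2$,
\[
\sum_k\psi(xa_k)\le2\sum_{j\ge1}\bigl(2M_j\gamma_j\omega(1)+2^{1-j}\bigr)=2\omega(1)+4 .
\]
Hence $\sum_kK(a_k)<\infty$ by~\eqref{e:psi}. The constants $d_k$ cancel over each pair of intervals. Summing pair
by pair, we get
\begin{equation}\label{e:G}
\sum_{i=1}^mZ_i=\sum_u\xi_{-u}\bigl(G(u+m)-G(u)\bigr).
\end{equation}

Define $l=l(n)$ by $N_{l-1}\le n<N_l$, and put $b_n=(n/l)^H$ and $c_n=0$. Since $b_{nT}/b_n\to T^H$ for every
integer $T$, it suffices to consider times $t_1,\ldots,t_d\in[0,1]$. Fix real $\theta_1,\ldots,\theta_d$ and write
\[
\Delta_nf(u)=\frac1{b_n}\sum_{p=1}^d\theta_p\bigl(f(u+[nt_p])-f(u)\bigr),\qquad
\Psi_0=\Psi\Bigl(\sum_{p=1}^d\theta_pX(t_p)\Bigr).
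\]
We split $G$ according to whether $j\le l-2$ or $j\ge l-1$, and we take $n$ large.

\emph{The levels $j\le l-2$.} Their contribution to~\eqref{e:G} has the form $Y_n(m)-Y_n(0)$, where the sequence
$Y_n(\cdot)$ is stationary and
\[
1-\E e^{ixY_n(0)/b_n}\le\sum_{j\le l-2}\;\sum_{g\in\mathcal G_j}\sum_u\psi(xg(u)/b_n).
\]
Fix $x$. For fixed $j$ the inner double sum is finite and tends to zero. For all $j\le l-2$ we have
$M_jl/n\le1/q_{l-1}$. So by \eqref{e:om} and~\eqref{e:app} the inner double sum is at most
\[
2^{1-j}+4\omega(|x|q_{l-1}^{-H})\le2^{1-j}+4(l-1)^{-2}.
\]
Hence $Y_n(0)/b_n\to0$ in probability, and these levels are negligible.

\emph{The levels $j\ge l-1$.} A window $[u,u+n]$ meets at most one interval reserved for these levels. So their
contribution to $\sum_p\theta_pX_n(t_p)$ has a characteristic function whose value at $1$ is
\[
\prod_{j\ge l-1}\;\prod_{g\in\mathcal G_j}\prod_u\bigl(1-\psi(\Delta_ng(u))\bigr).
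\]
Here $|\Delta_ng(u)|\le C/b_n$, and at level $j$ only $2(d+1)N_j$ values of $u$ can contribute. In view
of~\eqref{e:app}, it remains to prove that
\begin{equation}\label{e:goal}
\sum_{j\ge l-1}E_j\to\Psi_0,\quad\text{where}\quad E_j=\gamma_j\sum_u\Psi(\Delta_nU_j(u)).
\end{equation}

For $j\ge l-1$ the word $W_j$ splits into blocks of length $N_{l-2}$, each containing at most $N_{l-2}/(l-1)$
ones. Since $n\ge lN_{l-2}$, we get
\begin{equation}\label{e:win}
\frac ln\bigl(\sigma_j(u+m)-\sigma_j(u)\bigr)\le\frac ln\cdot\frac{m+2N_{l-2}}{l-1}\le\frac mn+\frac3{l-1},
\quad0\le m\le n .
\end{equation}
An increment of $U_j$ is a signed sum of at most two increments of $X$. So \eqref{e:om} and~\eqref{e:win} show
that $\Psi(\Delta_nU_j(u))\le C$. In particular $E_{l-1}+E_l=O(1/l)$.

Next let $\tau_u(t)=(l/n)(\sigma_{l+1}(u+[nt])-\sigma_{l+1}(u))$ for $0\le t\le1$ and $0\le u\le N_{l+1}-n$. Applying
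\eqref{e:win} to $\tau_u(t)$ and to $\tau_u(1)-\tau_u(t)$ gives
\[
\sup_{t\le1}|\tau_u(t)-t|\le1-\tau_u(1)+C/l .
\]
All but $O(n/l)$ of the ones in $W_{l+1}$ lie in exactly $n$ of the windows $(u,u+n]$, and $n/N_{l+1}\le1/(l+2)$.
Therefore the average of $\tau_u(1)$ over $u$ is at least $l/(l+2)-C/l$. It follows that the average of
$\sup_{t\le1}|\tau_u(t)-t|$ is $O(1/l)$.

Now let $j\ge l+1$. The word $W_jW_j$ consists of $2M_j/M_{l+1}$ copies of $W_{l+1}$ and of zeros. Suppose that
the window $(u,u+n]$ lies inside one copy, at position $u'$. By stationarity of increments and self-similarity,
\[
\Psi(\Delta_nU_j(u))=\Psi\Bigl(\sum_{p=1}^d\theta_pX(\tau_{u'}(t_p))\Bigr).
\]
The right-hand side is bounded, and it is continuous in the times by~\eqref{e:om}. So the windows inside one copy
contribute $N_{l+1}(\Psi_0+o(1))$ to the sum defining $E_j$. At most $2n=o(N_{l+1})$ further windows meet this
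copy, and windows meeting no copy contribute nothing. Hence
\[
E_j=\gamma_j\frac{2M_j}{M_{l+1}}N_{l+1}(\Psi_0+o(1))=\frac{l+2}{j(j+1)}(\Psi_0+o(1))
\]
uniformly in $j\ge l+1$. Summing over $j$ gives~\eqref{e:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The necessity in (i) is Lemma~\ref{l:nec}(b). Conversely, let $\alpha_-\le\alpha\le\alpha_+$. By
Lemma~\ref{l:weights}, $\W$ contains a nondegenerate symmetric $\alpha$-stable law on $\mathbb{R}$. Being closed
under linear maps, convolutions and weak limits, it contains all symmetric $\alpha$-stable laws in all
dimensions. So Lemma~\ref{l:fdd} applies to the symmetric $\alpha$-stable L\'evy process.

A L\'evy process has no fixed discontinuities. Hence convergence to it in any Skorohod topology implies f.d.d.\
convergence and tightness of $\sup_{t\le1}|X_n(t)|$. Thus (ii) follows from Lemma~\ref{l:nec}(b) and (c). Parts
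(iii) and (iv) are Lemmas~\ref{l:J1} and~\ref{l:M1}.
\end{proof}

\section{Final remarks}\label{s:final}

Stability of the limit played no role in Lemma~\ref{l:nec}(a) or in Lemma~\ref{l:fdd}. Together they reduce the
search for symmetric scaling limits, for a given law of innovations, to a question about finite weighted sums.

\begin{theorem}\label{th:all}
Fix any nondegenerate law of i.i.d.\ innovations. Let $X$ be a process which is continuous in probability, has the
same law as $-X$, and has $X(t)$ nondegenerate for $t>0$. Then $X_n\to X$ in the f.d.d.\ sense for some linear
process~\eqref{e:lin} and some $b_n\to\infty$, $c_n$, if and only if $X$ is self-similar with a positive index, has
stationary increments, and has all its finite dimensional distributions in $\W$.

In particular, a nonzero symmetric $\alpha$-stable self-similar process with positive index and stationary
increments is such a limit if and only if $\alpha_-\le\alpha\le\alpha_+$.
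\end{theorem}
\begin{proof}
Sufficiency is Lemma~\ref{l:fdd}. For necessity, note that $\widetilde X$ is the limit of the normalized partial
sums of the stationary sequence $\widetilde Z_j$, so it has stationary increments. Since
$\widetilde Z_j/b_n\to0$ in probability, convergence of types gives $b_{n+1}/b_n\to1$, and the convergence extends
to real $n$. By the theorem of \cite{lamperti62}, such a limit is self-similar with a positive index. By
Lemma~\ref{l:nec}(a), its finite dimensional distributions are in $\W$. If one of them has characteristic function
$e^{-\Psi}$, then the corresponding characteristic function of $X$ is real and continuous with square $e^{-\Psi}$,
so it equals $e^{-\Psi/2}$. Thus $X$ inherits all three properties. The last statement follows as in the proof of
Theorem~\ref{th:main}(i).
\end{proof}

We now justify the claim in Remark~\ref{r:ex}. Let $\Pr(\xi_1=2^{i/\gamma})=2^{-i}$ with $\gamma\le1$, and suppose
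that \eqref{e:conv} holds in a Skorohod topology with a stable L\'evy limit. The condition in~\eqref{e:lin} reads
$\sum_k|a_k|^\gamma<\infty$. With $A=\sum_ka_k$, the variable $\sum_{j=1}^n(\widetilde Z_j-A\widetilde\xi_j)$ has
the form $\sum_kw_k\widetilde\xi_k$, where
\[
\sum_k|w_k|^\gamma\le2\sum_k|a_k|^\gamma\min\{|k|,n\}=o(n).
\]
By~\eqref{e:tail} it is $o(n^{1/\gamma})$ in probability, while \eqref{e:bn} gives $b_n\ge n^{1/\gamma}/C$. So
$Ab_n^{-1}\sum_{j=1}^n\widetilde\xi_j$ converges to a nondegenerate $\gamma$-stable law. This is impossible, because
$\Pr(|\widetilde\xi_1|>x)$ is not regularly varying. A $\gamma$-stable law of innovations has the same three
indices and trivially attains $\gamma$ in the $J_1$ topology. Thus, when $\alpha_*\le1$, the indices alone cannot
decide the endpoint.

The only case of attainability that Theorem~\ref{th:main} leaves open is $\alpha=\alpha_*<2$ with
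$\E|\xi_1|^\alpha=\infty$. There we have no criterion in the $J_1$ and $J_2$ topologies and, if $\alpha\le1$, none
in the $M_1$ and $M_2$ topologies.

\end{document}
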